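# Ensemble Collapse Under Tikhonov Regularization Of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion fits a model to data by evolving $J$ interacting particles. Chada, Stuart and Tong proved that a positive definite Tikhonov penalty makes the particles of the deterministic flow collapse, whatever the forward map. We show that, when the observations are perturbed in the usual way, every nonzero quadratic penalty has this effect. If the penalty has rank $k\ge1$ on the span of the initial deviations, then for every locally Lipschitz forward map the ensemble covariance is almost surely at most $t^{-k/(J+k+2)+o(1)}$ while the solution exists. The exponent is optimal for every rank-deficient penalty. For uniformly continuous forward maps, the same rate holds for the discrete algorithm with any fixed step. We also prove a moment bound that contains the earlier theorem, and show that bounded trajectories collapse with no penalty at all for generic forward maps with at least $2J-1$ observations.

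## 1. Introduction

An inverse problem asks for an unknown $u\in X$ given data
$$y=G(u)+\eta\in Y .$$
Here $X,Y$ are separable Hilbert spaces and $\eta$ is Gaussian noise with covariance $\Gamma$. Ensemble Kalman inversion (EKI) [10] applies the ensemble Kalman filter [8] repeatedly to candidates $u^{(1)},\dots,u^{(J)}$, using differences of $G$ across the ensemble in place of derivatives. Such differences are accurate when the candidates are close together. A first question is therefore whether the ensemble *collapses*, that is, whether
$$C=\frac1J\sum_{j=1}^J(u^{(j)}-\bar u)\otimes(u^{(j)}-\bar u),\qquad \bar u=\frac1J\sum_{j=1}^Ju^{(j)},$$
tends to zero.

Chada, Stuart and Tong [6] introduced Tikhonov EKI (TEKI), which appends the prior to the data as an artificial observation of $u$. For the deterministic continuous time limit and nonlinear $G$, they proved [6, Theorem 3.5] that
$$\|C(t)\|\le\frac1{\|C(0)\|^{-1}+2\lambda_mt}\tag{1.1}$$
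while the solution exists, where $\lambda_m>0$ is a lower bound for the penalty. Their argument needs the penalty to see every direction of the ensemble.

Later work keeps a hypothesis of this kind. For nonlinear $G$, Weissmann [15] studies the deterministic flow, and Chada and Tong [7] an inflated square root iteration, both with positive definite penalties. For perturbed observations and linear $G$, Blömker, Schillings, Wacker and Weissmann [2] prove collapse in data space, and in parameter space when $G$ is injective on the ensemble span. This is applied to linear TEKI in [16]. In deterministic linear EKI the unobserved directions do not collapse [4, 13, 14]. The stochastic analysis in [13] uses an idealized covariance iteration.

We show that, with perturbed observations, one penalized direction is enough for every $G$. Our contributions are as follows.

- We prove that a penalty of rank $k\ge1$ gives $\|C(t)\|\le t^{-k/(J+k+2)+o(1)}$ almost surely, and that this is the exact worst-case exponent for every rank-deficient penalty (Theorem 3.4). Smaller perturbations are covered too.
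- We deduce this from a transfer principle that involves no penalty: collapse in a fixed subspace forces collapse in every direction (Theorem 3.6).
- We strengthen (1.1) to a directional $L^p$ bound, valid with or without perturbations (Theorem 3.2).
- We prove collapse of bounded trajectories of unregularized EKI for generic nonlinear $G$ with enough observations (Theorem 3.9).
- We prove the moment bound and the optimal exponent for the discrete algorithm (Theorem 4.1).

That sampling error and spurious correlations remove ensemble variance is well known in data assimilation [8, 17]. The point here is that no nonlinearity of $G$ can slow this loss below an explicit rate. Several of our tools are classical. The log-determinant calculation resembles that for Wishart processes [3], generic flags are used as in the computation of Lyapunov exponents [1], and the moment bound uses the duality between filtering and control [11]. Lemma 3.10 is modelled on Poisson kernels of symmetric spaces [9], and Lemma 4.2 is in the spirit of nonconvergence results for stochastic approximation [12].

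Section 2 describes the method. Section 3 treats the continuous time limit and Section 4 the discrete algorithm. Section 5 lists open questions.

## 2. EKI With A Tikhonov Penalty Of Rank $k$

We replace $G,y$ by $\Gamma^{-1/2}G,\Gamma^{-1/2}y$, so that $\Gamma=I$. The initial ensemble is deterministic and its members are not all equal. Let $\mathcal A$ be its linear span, and put
$$\mathcal B=\operatorname{span}\{u^{(j)}(0)-\bar u(0)\},\qquad d=\dim\mathcal B\le J-1,\qquad \mathcal S=\bar u(0)+\mathcal B .$$

The penalty is $\frac12|Lu|^2$, where $L$ is a linear map from $\mathcal A$ to a Euclidean space $Y'$. Let $L^*:Y'\to\mathcal B$ be the adjoint of $L|_{\mathcal B}$, and put
$$\Lambda=L^*L|_{\mathcal B},\qquad k=\operatorname{rank}\Lambda .$$
In [6], $L=\lambda^{1/2}C_0^{-1/2}$ for a prior covariance $C_0$, so $k=d$. Seminorm penalties, and priors on only some of the parameters, may have $k<d$.

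Following [6], set $Z=Y\times Y'$, $F(u)=(G(u),Lu)$ and $z=(y,0)$. Let $B^{up}$ be the empirical cross-covariance of $u$ and $F(u)$, and $B^{pp}$ the empirical covariance of $F(u)$, both normalized by $1/J$. For a step $h>0$ and a perturbation level $\sigma\in[0,1]$, the TEKI algorithm is
$$u^{(j)}_{n+1}=u^{(j)}_n+B^{up}_n(B^{pp}_n+h^{-1}I)^{-1}\bigl(z+\sigma h^{-1/2}\xi^{(j)}_{n+1}-F(u^{(j)}_n)\bigr).\tag{2.1}$$
Its formal continuous time limit [2, 16] is the TEKI flow
$$du^{(j)}=B^{up}\bigl((z-F(u^{(j)}))\,dt+\sigma\,dW^{(j)}\bigr).\tag{2.2}$$
The $\xi^{(j)}_n$ and $W^{(j)}$ are independent standard Gaussians and Brownian motions on $Z$, cylindrical if $\dim Z=\infty$. The usual choices are $\sigma=0$ and $\sigma=1$. Both evolutions stay in $\mathcal S$, so we regard $C$ as an operator on $\mathcal B$.

Put $N=J-1$, $s=\sigma^2/J$ and $H=\{a\in\mathbb R^J:\sum_ja_j=0\}$. For $v\in\mathcal B$ and $a\in H$ define
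$$x^v=J^{-1/2}\bigl(\langle v,u^{(j)}-\bar u\rangle\bigr)_j\in H,\qquad \Phi a=J^{-1/2}\sum_ja_jF(u^{(j)}),\qquad M=\Phi^*\Phi .$$
Then
$$|x^v|^2=\langle v,Cv\rangle,\quad \Phi x^v=(B^{up})^*v,\quad \Phi\Phi^*=B^{pp},\quad \Phi^*(0,\omega)=x^{L^*\omega}.\tag{2.3}$$
Subtracting the ensemble mean in (2.2) gives
$$dx^v=-Mx^v\,dt+\sqrt s\,d\mathbf W\,\Phi x^v,\tag{2.4}$$
where $\mathbf W:Z\to H$ has independent Brownian entries in orthonormal bases.

For (2.1), put $T=(I+hM_n)^{-1}$ and $S=(T-T^2)^{1/2}$. We have $(\Phi\Phi^*+h^{-1}I)^{-1}\Phi=h\Phi T$ and $hTM_nT=S^2$. Hence, in law conditionally on the past and jointly in $v$,
$$x^v_{n+1}=Tx^v_n+\sqrt s\,\Xi Sx^v_n,\tag{2.5}$$
where $\Xi$ is an $N\times N$ matrix of independent standard Gaussians.

For a subspace $V\subset\mathcal B$, let $\Delta_V$ be the Gram determinant of the vectors $x^v$, with $v$ ranging over an orthonormal basis of $V$. Any other basis changes it by a constant factor, and $\Delta_{\{0\}}=1$. Let $\Pi_V$ be the orthogonal projection onto $\{x^v:v\in V\}$. We define the *clock* of $V$, and constants $c_r$, by
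$$A_V(t)=s\int_0^t\operatorname{tr}(\Pi_VM)\,dt',\qquad c_r=\frac2s-N+r+1\quad(\sigma>0).$$
For $\sigma=1$ this gives $c_r=J+r+2$.

Suppose $\Delta_V>0$ and each $x^v$ is replaced by $(I+Q)x^v$. Writing $\Pi=\Pi_V$ and expanding $\log\det$, we find that for small $Q\Pi$ the quantity $\log\Delta_V$ changes by
$$2\operatorname{tr}(\Pi Q)+\|(I-\Pi)Q\Pi\|_{\rm HS}^2-\operatorname{tr}(\Pi Q\Pi Q)+O(\|Q\Pi\|^3).\tag{2.6}$$

## 3. Continuous Time Analysis

Throughout this section $G$ is locally Lipschitz on $\mathcal S$. Subsection 3.1 gives a priori bounds, and Subsection 3.2 proves collapse. Subsection 3.3 shows that the exponent is optimal, and Subsection 3.4 treats $L=0$.

### 3.1. Existence And A Priori Bounds

The coefficients of (2.2) are locally Lipschitz on $\mathcal S^J$, so there is a unique solution up to an explosion time $\tau$.

**Proposition 3.1.** *Almost surely $C(t)$ has a finite limit $C_\infty$ as $t\uparrow\tau$, and $\int_0^\tau\|B^{up}\|^2dt<\infty$. If $G$ is globally Lipschitz, then $\tau=\infty$.*

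*Proof.* By (2.4), $|x^v|^2+(2-sN)\int_0^t|\Phi x^v|^2dt'$ is a nonnegative local martingale on $[0,\tau)$, so it converges. Since $sN<1$, the first two claims follow from (2.3). If $G$ is globally Lipschitz, the coefficients have linear growth on each set $\{\operatorname{tr}C\le n\}$. Explosion would then force $\operatorname{tr}C$ to be unbounded. ∎

For $p\ge1$ put
$$\kappa_p=2-s(N+2p-2).$$

**Theorem 3.2.** *If $\kappa_p>0$, then for all $v\in\mathcal B$ and $t\ge0$,*
$$\bigl\|\mathbf 1_{t<\tau}\langle v,C(t)v\rangle\bigr\|_{L^p}\le\bigl\langle v,(C(0)^{-1}+\kappa_pt\Lambda)^{-1}v\bigr\rangle .\tag{3.1}$$

**Remark 3.3.** For $\sigma=0$ this says $C(t)\preceq(C(0)^{-1}+2t\Lambda)^{-1}$, which implies (1.1). For $\sigma=1$ the condition is $2p<J+3$, the range in which [2, Lemma 4.1] proves monotonicity of moments for linear $G$.

*Proof of Theorem 3.2.* Fix $t$ and $\omega\in Y'$. Put $v(r)=v-(t-r)L^*\omega$ and $x(r)=x^{v(r)}(r)$. By (2.3), (2.4) and Itô's formula, the drift of $|x|^{2p}$ is
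$$p|x|^{2p-2}\bigl(-\kappa_p|\Phi x|^2+2\langle\Phi x,(0,\omega)\rangle\bigr)\le p|x|^{2p-2}|\omega|^2/\kappa_p .$$
Stop the process when it leaves a ball. By Hölder's inequality, $f(r)=\mathbb E|x(r)|^{2p}$ satisfies $f'\le pf^{1-1/p}|\omega|^2/\kappa_p$. Integrating, and removing the stopping by Fatou's lemma, we bound the left side of (3.1) by
$$\langle v-tL^*\omega,\,C(0)(v-tL^*\omega)\rangle+t|\omega|^2/\kappa_p .\tag{3.2}$$
Take $\omega=\kappa_pL\hat v$, where $\hat v=(C(0)^{-1}+\kappa_pt\Lambda)^{-1}v$. Then $v-tL^*\omega=C(0)^{-1}\hat v$, and (3.2) equals $\langle v,\hat v\rangle$. ∎

### 3.2. Ensemble Collapse

When $k<d$, the right side of (3.1) does not tend to zero for every $v$. Our main theorem shows that $C(t)$ does.

**Theorem 3.4.** *Let $0<\sigma\le1$ and $k\ge1$. Put $\gamma=1$ if $k=d$, and*
$$\gamma=\frac k{c_k}=\frac{k\sigma^2}{2J-\sigma^2(J-k-2)}\qquad\text{if }k<d .$$

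*(i) For every locally Lipschitz $G$ and every $y$, almost surely*
$$\sup_{1\le t<\tau}t^{\gamma-\delta}\|C(t)\|<\infty\qquad\text{for all }\delta>0 .$$

*(ii) If $G$ is constant, then $\log\|C(t)\|/\log t\to-\gamma$ almost surely.*

**Remark 3.5.** Theorems 3.2 and 3.4 show that global solutions collapse for every $G$ if and only if either $k=d$, or $k\ge1$ and $\sigma>0$. To see necessity, take $G$ constant. If $k=0$, nothing moves. If $\sigma=0$ and $k<d$, choose $v\ne0$ with $\Lambda C(0)v=0$. The range of $M$ does not change in time and is orthogonal to $x^v(0)$, so $x^v$ is constant.

Part (i) rests on the following result, which makes no assumption on $L$. For a subspace $U\subset\mathcal B$, let $\rho_U=\max\{\langle w,Cw\rangle:w\in U,\ |w|=1\}$.

**Theorem 3.6.** *Let $0<\sigma\le1$, and let $U$ be a fixed subspace of dimension $\ell$, with $1\le\ell<d$. Almost surely on $\{\tau=\infty,\ \rho_U(t)\to0\}$,*
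$$\|C(t)\|\le\rho_U(t)^{\ell/c_\ell-o(1)} .$$

We need two lemmas. The notation $f=o(A)+O(1)$ means that $\sup_t(|f|-\delta A)<\infty$ for every $\delta>0$.

**Lemma 3.7.** *Let $\dim V=r$. Then $\Delta_V>0$ on $[0,\tau)$, and*
$$\log\Delta_V(t)=\log\Delta_V(0)-c_rA_V(t)+m_V(t),$$
*where the $m_V$ are continuous local martingales with $[m_V,m_{V'}]=4A_V$ for $V\subset V'$. In particular, almost surely,*
$$-\log\Delta_V=c_rA_V+o(A_V)+O(1).\tag{3.3}$$

*Proof.* Until $\Delta_V$ vanishes, apply Itô's formula in the form (2.6), with $Q=-M\,dt+\sqrt s\,d\mathbf W\,\Phi$. Put $\mu=\operatorname{tr}(\Pi_VM)$. The three terms have drifts $-2\mu$, $s(N-r)\mu$ and $-s\mu$, whose sum is $-sc_r\mu$. The martingale part is $dm_V=2\sqrt s\operatorname{tr}(\Pi_V\,d\mathbf W\,\Phi)$, which has the stated covariations.

Thus $m_V$ is a Brownian motion evaluated at time $4A_V$. Since $A_V$ is finite before $\tau$, the determinant cannot vanish. The strong law for Brownian motion gives (3.3). ∎

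**Lemma 3.8.** *Let $\nu_1\ge\dots\ge\nu_\ell$ be the eigenvalues of the compression of $C$ to a fixed subspace $U$. For almost every path in $\{\tau=\infty,\ \rho_U\to0\}$, almost every flag $V_1\subset\dots\subset V_\ell=U$ with $\dim V_j=j$ satisfies*
$$c_jA_{V_j}\sim-\log(\nu_1\cdots\nu_j),\qquad j=1,\dots,\ell .$$

*Proof.* By Fubini's theorem we may fix a path for which (3.3) holds for the members of almost every flag. Put $D=-\log(\nu_1\cdots\nu_j)$, so that $D\to\infty$. Since $\Delta_{V_j}\le e^{-D}$, (3.3) gives $c_jA_{V_j}\ge(1-o(1))D$.

For large $n$, let $t_n$ be the last time at which $D\le n$. This time does not depend on the flag. By the Cauchy–Binet formula, $\Delta_{V_j}(t_n)\ge e^{-n}\chi_n$, where $\chi_n$ is the squared determinant of the projection of $V_j$ onto the span of the top $j$ eigenvectors at time $t_n$.

Generate the uniform flag by Gaussian vectors. Then the law of $\chi_n$ does not depend on $n$, and is that of a ratio of two products of chi-square variables. So $\log\chi_n$ is integrable, and the Borel–Cantelli lemma gives $\log\chi_n=o(n)$ for almost every flag. For $n=\lceil D(t)\rceil$ we have $t\le t_n$, and hence
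$$c_jA_{V_j}(t)\le c_jA_{V_j}(t_n)\le(1+o(1))n .\qquad∎$$

*Proof of Theorem 3.6.* The space $\mathcal B$ has a basis of vectors outside $U$, so it suffices to bound $\langle v,Cv\rangle$ for a fixed $v\notin U$. Put $V_0=\{0\}$ and $V_j'=V_j+\mathbb Rv$. For almost every path in the event, we can choose a flag as in Lemma 3.8 such that (3.3) holds for all $V_j$ and $V_j'$. The rest of the proof is deterministic.

*Step 1: comparison functions.* Write $A_j,A_j'$ for the clocks of $V_j,V_j'$. Define
$$a_j=c_jA_j-c_{j-1}A_{j-1},\qquad \psi_j=\frac{c_jA_j+(\ell-j)a_j}{c_\ell}\qquad(1\le j\le\ell),$$
$$b_j=c_{j+1}A_j'-c_jA_j\qquad(0\le j\le\ell).$$
Let $e_j$ and $f_j$ be unit vectors spanning the ranges of $\Pi_{V_j}-\Pi_{V_{j-1}}$ and $\Pi_{V_j'}-\Pi_{V_j}$. Since $c_{j+1}=c_j+1$,
$$\dot a_j=c_js|\Phi e_j|^2+\dot A_{j-1},\qquad \dot b_j=c_{j+1}s|\Phi f_j|^2+\dot A_j .\tag{3.4}$$
In particular $b_j\ge A_j'$ and $\dot a_j\ge\dot A_j$. Since $c_j+\ell-j=c_\ell$, the function $\psi_j$ is a convex combination of $A_j$ and $a_j$. Therefore
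$$\dot A_j\le\dot\psi_j\le\dot a_j .\tag{3.5}$$

Lemma 3.8 gives $A_j\to\infty$ and $a_j=-\log\nu_j+o(A_j)$. The $\nu_j$ are ordered, and $\psi_{j+1}-\psi_j=(\ell-j)(a_{j+1}-a_j)/c_\ell$. Using $A_{j+1}\le\psi_{j+1}$, we obtain
$$\psi_j\le(1+o(1))\psi_{j+1}.\tag{3.6}$$

*Step 2: removing one direction.* We claim that, for $1\le j\le\ell$,
$$b_j\ge(1-o(1))\psi_j\quad\Longrightarrow\quad b_{j-1}\ge(1-o(1))\psi_j .\tag{3.7}$$
With suitable signs, $f_{j-1}=\sqrt{1-\theta^2}\,e_j+\theta f_j$. Here $\theta\in(0,1]$ is the distance from $x^v$ to the range of $\Pi_{V_j}$, divided by its distance to the range of $\Pi_{V_{j-1}}$. Thus $\theta^2$ is a constant multiple of
$$\frac{\Delta_{V_j'}\,\Delta_{V_{j-1}}}{\Delta_{V_j}\,\Delta_{V_{j-1}'}} .$$
All four clocks involved are at most $b_j$, and $b_j\to\infty$. So (3.3) gives
$$\log\theta^2=b_{j-1}-b_j+o(b_j).\tag{3.8}$$
By the triangle and Cauchy–Schwarz inequalities,
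$$(1-\theta^2)|\Phi e_j|^2\le\bigl(|\Phi f_{j-1}|+\theta|\Phi f_j|\bigr)^2\le(1+\theta)\bigl(|\Phi f_{j-1}|^2+\theta|\Phi f_j|^2\bigr).$$
Combining this with (3.4) and (3.5),
$$\dot b_{j-1}\ge(1-\theta)\dot\psi_j-\theta\,\dot b_j .\tag{3.9}$$

Fix $\delta\in(0,1)$ and put $g=b_{j-1}-(1-\delta)\psi_j$. At large times with $g<0$, the hypothesis of (3.7) gives $b_{j-1}\le(1-\delta+o(1))b_j$. Then (3.8) gives $\theta\le e^{-\delta b_j/3}\le\delta$, and (3.9) gives
$$\dot g\ge-e^{-\delta b_j/3}\,\dot b_j .$$
Since $b_j$ is nonnegative and nondecreasing, the integral of the right side over any time interval is at least $-3/\delta$. Hence $g$ is bounded below. As $\psi_j\to\infty$ and $\delta$ is arbitrary, (3.7) follows.

*Step 3: induction.* We have $b_\ell\ge A_\ell=\psi_\ell$. Applying (3.7) and (3.6) alternately gives $b_0\ge(1-o(1))\psi_1$. Finally, by (3.3) and Lemma 3.8,
$$b_0=c_1A_0'\sim-\log\langle v,Cv\rangle,\qquad \psi_1=\frac\ell{c_\ell}\,c_1A_1\sim-\frac\ell{c_\ell}\log\rho_U .\qquad∎$$

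*Proof of Theorem 3.4(i).* On $\{\tau<\infty\}$ the claim follows from Proposition 3.1, so suppose $\tau=\infty$. Let $U=\operatorname{range}\Lambda$, and let $w=L^*\omega\ne0$ with $|\omega|=1$. By (2.3),
$$|\Phi x^w|\ge\langle\Phi x^w,(0,\omega)\rangle=|x^w|^2 .$$
The clock $A$ of $\mathbb Rw$ therefore satisfies, by (3.3),
$$\dot A\ge s|x^w|^2\ge c\,e^{-(c_1+\delta)A}\tag{3.10}$$
for every $\delta>0$, with a random constant $c>0$. Integrating gives $c_1A\ge(1-o(1))\log t$, and so $|x^w|^2\le t^{-1+o(1)}$.

Applying this to a basis of $U$ gives $\rho_U\le t^{-1+o(1)}$. If $k=d$ this is the claim. If $k<d$, apply Theorem 3.6. ∎

### 3.3. Optimality Of The Exponent

*Proof of Theorem 3.4(ii).* Here $\tau=\infty$ by Proposition 3.1. Let $\omega_1,\dots,\omega_k$ be an orthonormal basis of $L\mathcal B$, and put $w_i=L^*\omega_i$. Since $G$ is constant,
$$M=\sum_{i=1}^kx^{w_i}\otimes x^{w_i},$$
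and $\|M\|$ is comparable to $\rho_U$. Let $U_i=\operatorname{span}\{w_l:l\ne i\}$. For almost every path we can choose the basis so that (3.3) holds for each $U_i$ and each $\mathbb Rw_i$, and so that $c_1A_{\mathbb Rw_i}\sim-\log\rho_U$, by Lemma 3.8.

At large times, $\dot A_{\mathbb Rw_i}\le s\|M\|\le\exp(-(c_1-\delta)A_{\mathbb Rw_i})$. Together with (3.10), this gives
$$c_1A_{\mathbb Rw_i}\sim\log t,\qquad \rho_U=t^{-1+o(1)} .$$
This settles the case $k=d$.

Let $k<d$. We have $\dot A_U=s\sum_i|x^{w_i}|^2\le\sum_i\dot A_{\mathbb Rw_i}$ and $k\le c_1$. Hence, uniformly in $1\le t'\le t$,
$$A_U(t)-A_U(t')\le\log(t/t')+o(\log t).\tag{3.11}$$
Let $q_i$ be the squared distance from $x^{w_i}$ to the range of $\Pi_{U_i}$, and put $P_i=A_U-A_{U_i}$. The formula for $M$ gives $\dot P_i=sq_i$. By (3.3),
$$-\log q_i=g_i+o(\log t),\qquad g_i:=c_{k-1}P_i+A_U .$$

Fix $\delta>0$. Beyond some time $t_0$, we have $\dot P_i\le t^{-1-\delta}$ whenever $g_i>(1+2\delta)\log t$. Given $t>t_0$, let $t'$ be the last time in $[t_0,t]$ with $g_i(t')\le(1+2\delta)\log t'$, or $t'=t_0$ if there is none. Then $P_i(t)-P_i(t')=O(1)$, and (3.11) gives $g_i(t)\le(1+2\delta+o(1))\log t$. Thus $q_i\ge t^{-1-o(1)}$.

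By Gram–Schmidt, $\Delta_U\ge c\prod_iq_i\ge t^{-k-o(1)}$. So (3.3) gives $A_U\le(k/c_k+o(1))\log t$.

Finally, fix a unit vector $v\perp U$ and put $U'=U+\mathbb Rv$. The range of $M$ equals that of $\Pi_U$, so $A_{U'}=A_U$. Hence
$$\langle v,Cv\rangle\ge\Delta_{U'}/\Delta_U=e^{-A_U+o(\log t)}\ge t^{-k/c_k-o(1)} .$$
Part (i) gives the matching upper bound. ∎

### 3.4. Collapse Without Regularization

When $L=0$, Remark 3.5 shows that some condition on $G$ is needed. With enough observations, a generic $G$ will do.

**Theorem 3.9.** *Let $L=0$, $0<\sigma\le1$ and $Y=\mathbb R^{n_y}$ with $n_y\ge J+d$. Let $G_0$ be locally Lipschitz. For Lebesgue almost every linear map $\Theta:\mathcal A\to Y$, the flow with $G=G_0+\Theta$ satisfies $C(t)\to0$ almost surely on $\{\tau=\infty,\ \sup_t|\bar u(t)|<\infty\}$.*

*Proof.* Call a subspace $W\subset\mathcal B$ of dimension $r\ge1$ *bad* for $\Theta$ if some ensemble in $\mathcal S$ whose deviations span $W$ has $B^{up}=0$. By Proposition 3.1, a bounded trajectory has a limit point with $B^{up}=0$ and covariance $C_\infty$. So either $C_\infty=0$ or its range is bad.

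Fix $W$. The ensembles whose deviations span $W$ form an open subset of an affine space of dimension $d+(J-1)r$, which is less than $n_yr$. The equation $B^{up}=0$ reads
$$\Theta|_W=-(B_0^{up})^*(C|_W)^{-1},$$
where $B_0^{up}$ is computed from $G_0$. The right side is a locally Lipschitz function of the ensemble. Hence $W$ is bad only for a null set of $\Theta$.

The set of bad pairs $(\Theta,W)$ is $\sigma$-compact. By Fubini's theorem, for almost every $\Theta$ the bad subspaces form a null set in each Grassmannian. In particular $\mathcal B$ is not bad. Lemma 3.10 below excludes the ranks $1,\dots,d-1$. ∎

**Lemma 3.10.** *Let $1\le m<d$, and let $\mathcal N$ be a null set of $m$-dimensional subspaces of $\mathcal B$. For every $G$ and $L$, and $0<\sigma\le1$,*
$$\mathbb P(\tau=\infty,\ \ker C_\infty\in\mathcal N)=0 .$$

*Proof.* Put $r=d-m$. For $\dim V=m$ define
$$K_V=\Delta_{\mathcal B}^{\,c_d/2}\,\Delta_V^{-(c_d+r)/2} .$$
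By Lemma 3.7 and $c_m=c_d-r$, the finite variation part of $\log K_V$ is $-\frac12c_d^2A_{\mathcal B}+\frac12(c_d^2-r^2)A_V$. Its quadratic variation is $c_d^2A_{\mathcal B}-(c_d^2-r^2)A_V$. So $K_V$ is a positive local martingale.

Suppose that $V_\infty=\ker C_\infty$ has dimension $m$. Write $C(t)$ in blocks, with index $0$ for $V_\infty$ and $1$ for $V_\infty^\perp$, and put $R=C_{00}-C_{01}C_{11}^{-1}C_{10}$. Consider the graphs $V$ of the linear maps
$$-C_{11}^{-1}C_{10}+C_{11}^{-1/2}ER^{1/2}:V_\infty\to V_\infty^\perp,\qquad\|E\|\le1 .$$
As $t\to\infty$ this set of subspaces shrinks to $V_\infty$, and its measure is at least $c(\det C_{11})^{-m/2}(\det R)^{r/2}$. On it,
$$\Delta_V\le\det(R+R^{1/2}E^*ER^{1/2})\le2^m\det R,\qquad \Delta_{\mathcal B}=\det C_{11}\det R .$$
The powers of $\det R$ cancel. So for every open set $\mathcal O\ni V_\infty$,
$$\liminf_{t\to\infty}\int_{\mathcal O}K_V(t)\,dV\ge\Upsilon:=c'\bigl(\det C_\infty|_{V_\infty^\perp}\bigr)^{(c_d-m)/2}>0,$$
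where $c'$ does not depend on $\mathcal O$. For deterministic open $\mathcal O$, Fatou's lemma now gives
$$\mathbb E[\Upsilon;\ \tau=\infty,\ \ker C_\infty\in\mathcal O]\le\int_{\mathcal O}K_V(0)\,dV .$$
The function $K_V(0)$ is bounded, and $\mathcal N$ lies in open sets of arbitrarily small measure. ∎

## 4. Discrete Time Analysis

We return to the algorithm (2.1), which is defined for all $n$. We extend $C$, $M$, $\Phi$ and $x^v$ to be constant on each interval $[nh,(n+1)h)$, and define the clocks as before. Conditional expectation and variance given the first $n$ steps are written $\mathbb E_n$ and $\operatorname{Var}_n$.

**Theorem 4.1.** *Fix any $h>0$.*

*(i) For every Borel measurable $G$, the bound (3.1) holds at $t=nh$ with $\tau=\infty$, provided $\kappa_p>0$.*

*(ii) Let $0<\sigma\le1$ and $k\ge1$. If $G$ is uniformly continuous on $\mathcal S$, then $\|C_n\|\le n^{-\gamma+o(1)}$ almost surely. If $G$ is only continuous, this holds almost surely on $\{\sup_n|\bar u_n|<\infty\}$. If $G$ is constant, then $\|C_n\|=n^{-\gamma+o(1)}$ almost surely.*

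*Proof.* (i) Let $\xi$ be a standard Gaussian in $H$. The Itô and Hölder argument of Theorem 3.2, applied to Brownian motion, gives $\||a+b\xi|^2\|_{L^p}\le|a|^2+(N+2p-2)b^2$. Also $(1+(2-\kappa)\mu)(1+\kappa\mu)\le(1+\mu)^2$. So for $\kappa_p\ge0$, (2.5) yields
$$\bigl(\mathbb E_n|x^v_{n+1}|^{2p}\bigr)^{1/p}\le\langle x_n^v,(T^2+(2-\kappa_p)S^2)x^v_n\rangle\le\langle x^v_n,(I+\kappa_phM_n)^{-1}x^v_n\rangle .\tag{4.1}$$
The last expression equals $\sup_a\bigl(2\langle x_n^v,a\rangle-|a|^2-\kappa_ph|\Phi a|^2\bigr)$. Write $x_n^v=x_n^{v-hL^*\omega}+h\Phi^*(0,\omega)$ and complete both squares. For $\kappa_p>0$, the supremum is then at most $|x_n^{v-hL^*\omega}|^2+h|\omega|^2/\kappa_p$. Taking $L^p$ norms and iterating gives (3.2), and hence (3.1).

(ii) By (4.1), $\operatorname{tr}C_n$ is a nonnegative supermartingale, so it is almost surely bounded. Since $\operatorname{tr}M_n$ is the empirical variance of $F$, either continuity hypothesis gives $\sup_n\|M_n\|<\infty$. Lemma 4.2 below gives $C_n\to0$, and continuity then gives $M_n\to0$. By Lemma 4.3, (3.3) holds for each fixed $V$.

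The proofs of Lemma 3.8, Theorem 3.6 and Theorem 3.4 use the dynamics only through (3.3), so they apply here. In Lemma 3.8 we take $t_n$ to be a grid time, noting that the clocks change by $O(1)$ within a step. ∎

**Lemma 4.2.** *Let $0<\sigma\le1$ and $k\ge1$. Then $C_n\to0$ almost surely on $\{\sup_n\|M_n\|<\infty\}$.*

*Proof.* Fix nonzero $w\in\operatorname{range}\Lambda$ and $v\in\mathcal B$, and write $x_n=x_n^w$ and $x_n'=x_n^v$. By (2.5), almost surely neither vanishes at any $n$. By Theorem 4.1(i), the supermartingale $|x_n|^2$ tends to zero in $L^1$, and hence almost surely.

Put $D_n=I-T^2-sNS^2$, so that $I-T\preceq D_n\preceq2(I-T)$. By (2.5),
$$\mathbb E_n\langle x_{n+1},x'_{n+1}\rangle=\langle x_n,x'_n\rangle-\langle x_n,D_nx'_n\rangle ,\tag{4.2}$$
and likewise for the two squared norms. Let $P_n=\sum_{m\ge n}\langle x_m,D_mx_m\rangle$, and define $P_n'$ from $x'$ in the same way. Then $\mathbb E_nP_n=|x_n|^2$ and $\mathbb E_nP_n'\le|x_n'|^2$.

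Since $\kappa_{5/2}\ge0$, (4.1) shows that $|x_n|^5$ is a supermartingale. The maximal inequality gives
$$\mathbb E_n\sup_{m\ge n}|x_m|^4\le5|x_n|^4 .$$
From $P_n^2\le2\sum_{m\ge n}\langle x_m,D_mx_m\rangle P_m$ we get $\mathbb E_nP_n^2\le2\,\mathbb E_n[P_n\sup_{m\ge n}|x_m|^2]$. Arguing first with finite sums and using Cauchy–Schwarz, we obtain
$$\mathbb E_nP_n^2\le20|x_n|^4 .$$
Both bounds also hold for $x'$.

By (4.2), the process $\langle x_m,x_m'\rangle+\sum_{n\le l<m}\langle x_l,D_lx_l'\rangle$, $m\ge n$, is a martingale. It is bounded in $L^2$, and the square of its limit is at most $P_nP_n'$. Therefore
$$\mathbb E_n\sum_{m\ge n}\operatorname{Var}_m\langle x_{m+1},x'_{m+1}\rangle\le\mathbb E_n[P_nP_n'].\tag{4.3}$$

Put $\vartheta_m=(1+h\|M_m\|)^{-1}$ and $\zeta=\inf_m\vartheta_m^3|x_m'|^2$, which is a bounded random variable. At step $m$ we have $T\succeq\vartheta_mI$ and $\frac12\vartheta_mD_m\preceq S^2\preceq D_m$. The part of $\langle x_{m+1},x'_{m+1}\rangle$ that is linear in $\Xi$ is uncorrelated with the rest. Hence
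$$\begin{aligned}\operatorname{Var}_m\langle x_{m+1},x'_{m+1}\rangle&\ge\tfrac s2|Sx_m|^2|Tx_m'|^2-s|Tx_m|^2|Sx_m'|^2\\&\ge\tfrac s4\,\zeta\,\langle x_m,D_mx_m\rangle-s|x_m|^2\langle x_m',D_mx_m'\rangle .\end{aligned}$$
Insert this in (4.3). Cauchy–Schwarz and the two moment bounds give, with a deterministic constant $c$,
$$\mathbb E_n[\zeta P_n]\le c\,|x_n|^2\bigl(\mathbb E_n(P_n')^2\bigr)^{1/2}.$$
On the other hand,
$$\mathbb E_n[\zeta P_n]\ge|x_n|^2\bigl(\mathbb E_n\zeta-(20\operatorname{Var}_n\zeta)^{1/2}\bigr).$$
Dividing by $|x_n|^2$ and taking expectations,
$$\mathbb E\zeta\le\sqrt{20}\,\|\zeta-\mathbb E_n\zeta\|_{L^2}+c\|P_n'\|_{L^2}.$$
The right side tends to zero by martingale convergence and dominated convergence. So $\zeta=0$ almost surely. Where $M_n$ is bounded, this means $\inf_m|x_m'|=0$. The sequence $|x_m'|$ is positive and convergent, so its limit is zero. ∎

**Lemma 4.3.** *For each fixed $V$, (3.3) holds almost surely on $\{M_n\to0\}$.*

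*Proof.* Let $r=\dim V$. By (2.5), one step multiplies $\Delta_V$ by a nonnegative polynomial $f(\Xi)$ of degree at most $2r$, with $f(0)>0$. So $\Delta_V$ almost surely stays positive.

Suppose that $\varepsilon=h\|M_n\|\le1$, and put $\mu=h\operatorname{tr}(\Pi_VM_n)\le r\varepsilon$. The coefficients of $f$ are bounded and $f(0)\ge4^{-r}$. By equivalence of norms, $\|f\|_{L^2}$ is bounded above and below. The Carbery–Wright inequality [5] states that a nonzero polynomial of degree at most $q$ in standard Gaussians satisfies
$$\mathbb P(|f|\le\delta\|f\|_{L^2})\le cq\,\delta^{1/q},$$
with an absolute constant $c$. Hence every moment of $\log f(\Xi)$ is bounded uniformly.

Apply (2.6) with $Q=T-I+\sqrt s\,\Xi S$. We have
$$\|(T-I)\Pi_V\|_{\rm HS}^2\le\varepsilon\mu,\qquad\|Q\Pi_V\|\le\sqrt\mu\,(1+\|\Xi\|).$$
Both $\operatorname{tr}(\Pi_V(I-T))$ and $\operatorname{tr}(\Pi_VS^2)$ equal $\mu(1+O(\varepsilon))$. So the three explicit terms of (2.6) have total mean $-sc_r\mu+O(\varepsilon\mu)$.

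The event that $\|Q\Pi_V\|$ exceeds a small fixed constant has probability $O(\mu^m)$ for every $m$. By Cauchy–Schwarz and the moment bound, it contributes $O(\mu^2)$ to the first two moments of $\log f$. Therefore
$$\mathbb E_n\log f=-sc_r\mu+O(\sqrt\varepsilon\,\mu),\qquad\mathbb E_n(\log f)^2=O(\mu).$$

Sum the centred increments over the steps with $\varepsilon\le1$. This gives a martingale whose predictable variation is $O(A_V)$, so by the martingale strong law it is $o(A_V)+O(1)$. On $\{M_n\to0\}$ only finitely many steps are omitted and $\varepsilon\to0$. This proves (3.3). ∎

## 5. Conclusions

Without perturbed observations, a Tikhonov penalty forces collapse for every forward map exactly when it has full rank on the span of the deviations. With perturbed observations, rank one is enough. For $\sigma=1$ the worst-case exponent is $1$ at full rank and $k/(J+k+2)$ otherwise. For an affinely independent ensemble with $J\ge3$, leaving a single direction unpenalized thus lowers the exponent from $1$ to $(J-2)/(2J)$. Collapse occurs even in directions that neither the data nor the penalty constrain, so a small ensemble spread is not evidence that a parameter has been identified.

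Several questions remain open.

- Like (1.1), our results concern the spread of the ensemble. They do not locate the limit of the mean, which for $k<d$ need not be a critical point as far as our proofs show.
- We do not know whether the number $J+d$ in Theorem 3.9 is optimal, or whether that theorem holds in discrete time.
- It would be useful to determine the factor $t^{o(1)}$ in Theorem 3.4, and the worst-case decay of moments when $k<d$.
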